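\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Pe{\mathbb{P}_e}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\qm{q_{\min}}

\begin{document}
\title{On the Worst-Case Gap of the $\alpha$-Information Bound\\for Symmetric Side Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional $\alpha$-information yields a lower bound $q_\alpha$ on the number $\qm$ of traces needed to recover a key with probability $1-\eps$. We determine how much this bound can be improved for memoryless side channels that are symmetric in the key, a class that includes the usual AES model with arbitrary noise. Fix $1<\alpha<\infty$ and let $\ell=\log(1/\eps)\to\infty$. In the limit of many traces, the worst ratio $\qm/q_\alpha$ over all key sizes and all such channels is
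\[
1+\frac{\log(\ell/\alpha)+o(1)}{\alpha\ell}.
\]
It is attained by modular key addition with sawtooth noise. For any number of traces, the upper bound persists with $O(1)$ in place of $o(1)$ and two extra traces. For $\alpha\le1$ the ratio is unbounded.
\end{abstract}

\section{Introduction}

The resistance of a device to side-channel analysis is commonly measured by the number $\qm$ of traces that the best attack needs to reach a success rate $1-\eps$. De Ch\'erisey et al.~\cite{Cherisey} bounded it from below using mutual information. Liu, Cheng, Guilley and Rioul~\cite{Liu} introduced a conditional $\alpha$-information and obtained a bound $q_\alpha\le\qm$ of every order. In their simulations of Hamming weight leakage in Gaussian noise, the bound of order $2$ is very close to $\qm$.

In this paper, we ask how far $q_\alpha$ can be from $\qm$ when the leakage, the noise and the key size are all chosen adversarially. For symmetric channels, fixed $\alpha>1$, many traces and $\eps\to0$, the largest relative gap turns out to be asymptotic to
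\[
\frac{\log\log(1/\eps)}{\alpha\log(1/\eps)},
\]
and we also find the next term. In this regime, no other method can improve the bound of~\cite{Liu} by a larger fraction.

It is known that $\alpha$-information determines the error probability up to a constant factor~\cite{SasonVerdu}. The difficulty is that the error probability, as a function of the number of traces, can have \emph{plateaus}. To limit their length independently of the key size, we use three ingredients:
\begin{itemize}
\item an inequality for \emph{adding} traces: errors by a narrow likelihood margin are quickly corrected;
\item an inequality for \emph{removing} traces: errors by a wide margin must be recent with a definite probability, which also forces the error probability down;
\item a \emph{norm inequality}: $\alpha$-information accounts almost exactly for the errors by a wide margin.
\end{itemize}
A single family of channels shows that their combination is sharp.

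Section~\ref{sec-back} sets up the model, and Section~\ref{sec-tools} proves these inequalities. Section~\ref{sec-comp} describes what earlier results give. Section~\ref{sec-main} proves the two main theorems and constructs the extremal channel.

\section{Background and Definitions}\label{sec-back}

\subsection{Symmetric Side Channels}

The key $K$ is uniform over $M\ge2$ values. The texts $T_i$ are i.i.d., independent of $K$, and known to the attacker. The variables $X_i=f(K,T_i)$ go through a memoryless channel with outputs $Y_i$. Given $K=k$, the \emph{traces} $Z_i=(T_i,Y_i)$ are thus i.i.d.\ with some law $P_k$. Logarithms are natural.

\begin{definition}
The side channel is \emph{symmetric} if, for any keys $k,k'$, there are a permutation $\pi$ of the keys with $\pi(k)=k'$ and a bimeasurable bijection of the trace alphabet that carries $P_j$ to $P_{\pi(j)}$ for all $j$.
\end{definition}

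\begin{remark}
Translating the text shows that $X=S(T+K)$, with $T$ uniform over a finite Abelian group, gives a symmetric side channel for every map $S$ and every noise. This covers the AES model of~\cite{Liu} with uniform texts. It also covers masking, since fresh masks can be regarded as part of the channel.
\end{remark}

Given $q$ traces, let $p(k)$ be the posterior probability of the key $k$. Let $p_1\ge\dots\ge p_M$ be these probabilities ranked, with ties ranked in a fixed order. The MAP estimate $\hat K_q$ breaks ties uniformly at random. Its error probability $\Pe(q)=1-\E p_1$ is nonincreasing in $q$. We use symmetry only through the following immediate consequence.

\begin{property}[Equal Errors]\label{prop-equal}
For a symmetric side channel, $\P(\hat K_q\ne K|K=k)=\Pe(q)$ for all $k$, and the law of $(p_1,\dots,p_M)$ given $K=k$ does not depend on $k$.
\end{property}

\subsection{The $\alpha$-Information Bound}

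For $q$ traces, the conditional $\alpha$-information of~\cite{Liu} satisfies
\begin{equation}\label{eq-info}
I_\alpha(\mathbf X;\mathbf Y|\mathbf T)=\log M+\tfrac{\alpha}{\alpha-1}\log\Psi(q),
\end{equation}
where $\Psi(q)=\E\|p\|_\alpha$. Theorem~1 of~\cite{Liu} states that it is at least $d_\alpha(1-\Pe(q)\|\frac1M)$, where
\[
d_\alpha(u\|v)=\tfrac1{\alpha-1}\log\bigl(u^\alpha v^{1-\alpha}+(1-u)^\alpha(1-v)^{1-\alpha}\bigr).
\]
The case $\alpha=1$ is obtained as a limit.

\begin{definition}
For $0<\eps<\frac12$, let $\ell=\log(1/\eps)$ and
\begin{align*}
\qm&=\min\{q:\Pe(q)\le\eps\},\\
q_\alpha&=\min\{q:I_\alpha(\mathbf X;\mathbf Y|\mathbf T)\ge d_\alpha(1-\eps\|\tfrac1M)\}.
\end{align*}
\end{definition}

Thus $1\le q_\alpha\le\qm$. We only consider channels with $q_\alpha<\infty$. Unless stated otherwise, they are symmetric and $1<\alpha<\infty$ is fixed. By~\eqref{eq-info}, $q_\alpha$ is then the least $q$ such that
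\begin{equation}\label{eq-psi}
\Psi(q)\ge\psi_M:=\bigl((1-\eps)^\alpha+\eps^\alpha(M-1)^{1-\alpha}\bigr)^{1/\alpha}.
\end{equation}
Note that $\psi_M$ decreases to $1-\eps$ as $M\to\infty$.

\subsection{Reverse Fano Inequality}

Set $\kappa=2-2^{1/\alpha}\in(0,1)$. We need a simple form of the reverse Fano inequality, cf.~\cite[Thms.~11, 12]{SasonVerdu}.

\begin{property}\label{prop-rev}
If $v_1\ge v_2\ge\dots\ge0$, then
\begin{equation}\label{eq-norm}
\|v\|_\alpha\le v_1+(1-\kappa)\textstyle\sum_{j\ge2}v_j.
\end{equation}
Consequently, $\Pe(q_\alpha)\le\eps/\kappa$.
\end{property}
\begin{proof}
The vector $v$ is a nonnegative combination of vectors $(1,\dots,1,0,\dots,0)$. The one with $j$ ones has norm $j^{1/\alpha}\le1+(j-1)(2^{1/\alpha}-1)$ by concavity, so the triangle inequality gives~\eqref{eq-norm}. Hence $\Psi(q)\le1-\kappa\Pe(q)$, and~\eqref{eq-psi} applies.
\end{proof}

\section{Adding and Removing Traces}\label{sec-tools}

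\subsection{Adding Traces}

Let $\omega_n=\max_{k\ne k'}\int\min(dP_k^{\otimes n},dP_{k'}^{\otimes n})$ be the largest overlap of two keys after $n$ traces. It is nonincreasing in $n$.

\begin{lemma}\label{lem-overlap}
If $q,n\ge1$ and $\Pe(q)\le\frac12$, then
\[
\omega_n\le(2\Pe(q))^{n/(q+n)}.
\]
\end{lemma}
\begin{proof}
Testing $k$ against $k'$ by whether $\hat K_q=k$ gives $\omega_q\le2\Pe(q)$, by Property~\ref{prop-equal}. A minimum of products is at least the product of the minima. Hence $\omega_n^j\le\omega_{nj}\le\omega_q$ for $j=\lceil q/n\rceil\le(q+n)/n$.
\end{proof}

\begin{definition}[Head and Tail]
Given a posterior $p$ and a threshold $\theta>0$, let $J\ge1$ be the largest $j$ such that
\begin{equation}\label{eq-head}
p_j\ge\theta(p_1+\dots+p_{j-1}).
\end{equation}
The keys of rank at most $J$ form the \emph{head}, and the others form the \emph{tail}. Put $W=p_2+\dots+p_J$.
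\end{definition}

By monotonicity, \eqref{eq-head} holds for all $j\le J$, while
\begin{equation}\label{eq-tail}
p(k)<\theta(p_1+W)\quad\text{for $k$ in the tail.}
\end{equation}
Let $p$ and $p'$ be the posteriors after $m$ and $m+n$ traces. The \emph{gain} from the $n$ new traces is
\[
G=\E[p'_1|Z_1,\dots,Z_m]-p_1.
\]
It is nonnegative, and $\E G=\Pe(m)-\Pe(m+n)$.

\begin{lemma}[Gain from the Head]\label{lem-gain}
$G\ge(1-\omega_n/\theta)W$.
\end{lemma}
\begin{proof}
Every nonnegative vector $v$ satisfies
\begin{equation}\label{eq-bonf}
\max_jv_j\ge\sum_jv_j-\sum_{i<j}\min(v_i,v_j).
\end{equation}
Label the keys by rank, so that $p_1+G=\int\max_j(p_j\,dP_j^{\otimes n})$. Restrict the maximum to $j\le J$ and apply~\eqref{eq-bonf}. The term of a pair $i<j$ integrates to at most $p_i\omega_n$. Thus
\[
G\ge\sum_{j=2}^J\bigl(p_j-\omega_n(p_1+\dots+p_{j-1})\bigr),
\]
and~\eqref{eq-head} concludes.
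\end{proof}

\subsection{Norm Inequality}

\begin{lemma}\label{lem-norm}
With $A=p_1+(1-\kappa)W$,
\begin{equation}\label{eq-split}
\|p\|_\alpha-p_1\le(1-\kappa)W+\frac1\alpha\sum_{j>J}p_j\Bigl(\frac{p_j}{A}\Bigr)^{\alpha-1},
\end{equation}
and $p_j/A\le\theta/(1-\kappa)$ for $j>J$.
\end{lemma}
\begin{proof}
By~\eqref{eq-norm} applied to the head, $\|p\|_\alpha^\alpha\le A^\alpha+\sum_{j>J}p_j^\alpha$. Bound the concave function $u^{1/\alpha}$ by its tangent at $A^\alpha$. The last claim follows from~\eqref{eq-tail} and $A\ge(1-\kappa)(p_1+W)$.
\end{proof}

It follows that a long gap between $q_\alpha$ and $\qm$ must be a plateau.

\begin{lemma}[Plateau]\label{lem-plateau}
Let $q=q_\alpha<N$ and $\omega>0$. Suppose that $\Pe(N)>\eps$ and $\omega_{N-q}\le\omega$. Then
\[
\Delta:=\Pe(q)-\eps\le B\omega^{\alpha-1}\eps,
\]
where $B>0$ depends only on $\alpha$. Moreover, $\eps<\Pe(m)\le\eps+\Delta$ for $q\le m\le N$.
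\end{lemma}
\begin{proof}
The last claim is monotonicity. Let $p$ be the posterior after $q$ traces, and $G$ the gain from the next $N-q$. By~\eqref{eq-psi},
\begin{equation}\label{eq-balance}
\E G\le\Delta\le\E\bigl[\|p\|_\alpha-p_1\bigr].
\end{equation}
Take $\theta=2\omega/\kappa$. Since $1-\kappa\le(1-\kappa/2)^2$, Lemma~\ref{lem-gain} gives $(1-\kappa)W\le(1-\kappa/2)G$. Lemma~\ref{lem-norm} and Property~\ref{prop-rev} now yield
\[
\Delta\le\Bigl(1-\frac\kappa2\Bigr)\Delta+\frac1\alpha\Bigl(\frac{2\omega}{\kappa(1-\kappa)}\Bigr)^{\alpha-1}\frac\eps\kappa.\qedhere
\]
\end{proof}

\subsection{Removing Traces}

The next lemma is a form of Han's inequality~\cite{Han}. Gavinsky et al.~\cite{Gavinsky} use the related inequality of Shearer in the same way to prove tail bounds.

\begin{lemma}\label{lem-han}
Let $E$ be an event of positive probability, determined by $(K,Z_1,\dots,Z_N)$ and invariant under permutations of these traces. Let $g>0$ be a function of $K$, of $m$ specified traces among them, and of independent randomness. If $\E[g|K=k]\le\mu$ for all $k$, then
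\begin{equation}\label{eq-han}
\E\Bigl[\log\frac1g\Bigm|E\Bigr]\ge\log\frac1\mu-\frac mN\log\frac1{\P(E)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$ with $w_k=\P(E|K=k)>0$. Given $E$ and $K=k$, the traces are exchangeable. Let $D_j$ be the Kullback--Leibler divergence of the law of $j$ of them from $P_k^{\otimes j}$. By the chain rule and convexity, $D_{j+1}-D_j$ is nondecreasing. Hence $D_m\le\frac mND_N=\frac mN\log\frac1{w_k}$. The Donsker--Varadhan inequality gives
\[
\E[\log g|E,K=k]\le\log\mu+\tfrac mN\log\tfrac1{w_k}.
\]
Average over $K$ given $E$, and use Jensen's inequality with $\E[1/w_K|E]\le1/\P(E)$.
\end{proof}

\section{Comparison to Previous Guarantees}\label{sec-comp}

\subsection{Known Tightness Results}

B\'eguinot et al.~\cite{Beguinot} showed that the inequality of~\cite{Liu} is an equality for $\alpha=\infty$, where $\Psi(q)$ is the success rate itself. For a \emph{fixed} finite channel that separates the keys, $\log M-I_\alpha$ and $\Pe(q)$ decay with the same exponent. This is due to Kanaya and Han~\cite{KanayaHan} for $\alpha=1$, and to Wu et al.~\cite{Wu} for all $\alpha\ge1$. When that exponent is finite, it follows that $\qm/q_\alpha\to1$ as $\eps\to0$. These results give no uniformity in the channel, and they do not distinguish $\alpha=1$ from $\alpha=2$. For two hypotheses, Pensia, Jog and Loh~\cite{Pensia} characterize the sample complexity uniformly, up to constant factors.

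\subsection{Constant Factors}

The best guarantee uniform in $M$ that we know how to draw from earlier work combines the reverse Fano inequality with a majority vote. We record it together with its exact limits.

\begin{proposition}\label{prop-const}
Let $0<\alpha<\infty$ and $0<\eps<\frac12$. The supremum of $\qm/q_\alpha$ over all symmetric side channels is finite if and only if $\alpha>1$ and $\eps<\kappa/2$. It equals $3$ if $\alpha>1$ and $\eps\le\kappa^2/3$.
\end{proposition}
\begin{proof}
Let $\alpha>1$. Given the key, MAP estimates from disjoint batches of $q_\alpha$ traces are independent, and each fails with probability at most $\eps/\kappa$. If $\eps/\kappa<\frac12$, a majority over a bounded number of batches reaches error $\eps$. Three batches suffice if $3(\eps/\kappa)^2\le\eps$.

For the converses, let $Y$ reveal all bits of $X=T\oplus K$ but the last. First let $M\ge4$, and send the last bit through a binary symmetric channel whose crossover probability $\sigma$ is slightly above $\eps$. Then $\Psi(1)$ is close to $\psi_2>\psi_M$, so $q_\alpha=1$. But $\Pe(2)=\sigma>\eps$, so $\qm\ge3$.

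Next let the last bit be revealed with probability $\sigma>0$ and erased otherwise. For $q\ge1$,
\begin{equation}\label{eq-erasure}
\Pe(q)=\tfrac12(1-\sigma)^q,\qquad1-\Psi(q)=\tfrac\kappa2(1-\sigma)^q.
\end{equation}
If $\alpha>1$ and $\eps\ge\kappa/2$, then $q_\alpha=1$ for large $M$. The same holds if $\alpha\le1$, because one trace gives $I_\alpha\ge\log(M/2)$, whereas $d_\alpha(1-\eps\|\frac1M)\le d_1(1-\eps\|\frac1M)\le(1-\eps)\log M$. In both cases $\qm\to\infty$ as $\sigma\to0$.
\end{proof}

\begin{remark}
Some assumption like symmetry is needed. Suppose that a fraction $u$ of the keys form indistinguishable pairs, and that one trace reveals everything else. If $\kappa u/2<\eps<u/2$ and $M$ is large, then $q_\alpha=1$ and $\qm=\infty$.
\end{remark}

For $\alpha=2$, the factor $3$ holds at all success rates above $89\%$. The next section shows that, as $\eps\to0$, this factor is an effect of rounding. Table~\ref{tab} compares the guarantees.

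\begin{table}[h!]
\caption{Guarantees on $\qm/q_\alpha$ for $1<\alpha<\infty$ and $\eps\to0$.\label{tab}}
\centering
\renewcommand\arraystretch{1.5}
\begin{tabular}{ccc}
Source & Channels & Upper bound\\\hline\hline
\cite{Wu} & fixed, finite & $1+o(1)$, not uniform\\\hline
\cite{SasonVerdu} and majority & symmetric & $3$\\\hline
Theorem~\ref{thm-uniform} & symmetric & $1+\frac{\log\ell+O(1)}{\alpha\ell}+\frac2{q_\alpha}$\\\hline
Theorem~\ref{thm-exact} (sharp) & symmetric, $q_\alpha\to\infty$ & $1+\frac{\log(\ell/\alpha)+o(1)}{\alpha\ell}$\\\hline
\end{tabular}
\end{table}

\section{Application to the Number of Traces}\label{sec-main}

In this section, $\eps\to0$ unless another limit is indicated.

\subsection{A Uniform Bound}

\begin{theorem}\label{thm-uniform}
For each $1<\alpha<\infty$ there are $c_\alpha,\eps_\alpha>0$ such that, for $\eps\le\eps_\alpha$, every symmetric side channel satisfies
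\begin{equation}\label{eq-uniform}
\qm\le\Bigl(1+\frac{\log\ell+c_\alpha}{\alpha\ell}\Bigr)q_\alpha+2.
\end{equation}
The additive constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
The last claim follows from the example with $q_\alpha=1$ and $\qm\ge3$ in Proposition~\ref{prop-const}. All estimates below are uniform in the channel.

Let $q=q_\alpha$ and $\omega=(24B\ell)^{-1/\alpha}$, with $B$ from Lemma~\ref{lem-plateau}. Put
\[
r=\Bigl\lceil\frac{2q}\ell\Bigr\rceil,\qquad n=\Bigl\lceil\frac q\ell\Bigl(1+\log\frac1\omega\Bigr)\Bigr\rceil.
\]
It suffices to prove $\Pe(q+r+n)\le\eps$, so suppose the contrary. Lemma~\ref{lem-overlap} and Property~\ref{prop-rev} give $\omega_n\le(1+o(1))\omega/e\le\omega$. Lemma~\ref{lem-plateau} then gives $\Delta\le B\omega^{\alpha-1}\eps=o(\eps)$.

Let $p$ be the posterior after $q+r$ traces, with threshold $\theta=2\omega\le\frac12$. By Lemma~\ref{lem-gain}, $\E W\le2\Delta$. The event $E$ that $K$ is in the tail therefore has probability
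\[
\P(E)=\Pe(q+r)-\E W=(1+o(1))\eps.
\]
Let $V=\{\hat K_q=K\}$ and $g=\one_{V^c}+\eps$. Under each key, $g$ has mean $(2+o(1))\eps$, and $\log\frac1g\le\ell\one_V$. Lemma~\ref{lem-han} gives
\[
\ell\,\P(V|E)\ge\frac{r\ell}{q+r}-\log2-o(1)\ge2-\log2-o(1).
\]
Hence $\P(V\cap E)\ge\eps/\ell$ for small $\eps$.

On the other hand, \eqref{eq-tail} implies $p(k)\le4\omega(W+p_1-p(k))$ for $k$ in the tail. Also $\E[p_1-p(\hat K_q)]=\Pe(q)-\Pe(q+r)\le\Delta$. Thus
\begin{align*}
\P(V\cap E)&=\E\bigl[p(\hat K_q);\ \hat K_q\text{ in the tail}\bigr]\\
&\le12\omega\Delta\le12B\omega^\alpha\eps=\eps/(2\ell),
\end{align*}
a contradiction.
\end{proof}

\subsection{The Exact Worst Case}

The effect of rounding disappears when many traces are needed. Define
\[
\Gamma_\alpha(\eps)=\lim_{n\to\infty}\ \sup\,\{\qm/q_\alpha:\ q_\alpha\ge n\},
\]
where the supremum is over all $M$ and all symmetric side channels.

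\begin{theorem}\label{thm-exact}
For each $1<\alpha<\infty$, as $\eps\to0$,
\[
\Gamma_\alpha(\eps)=1+\frac{\log(\ell/\alpha)+o(1)}{\alpha\ell}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $\eta>0$. With $q=q_\alpha$, put
\[
x=\tfrac1\alpha\log(\ell/\alpha)+\eta,\quad q(s)=q+\lceil sq/\ell\rceil,\quad N=q(x).
\]
It suffices to show that $\Pe(N)\le\eps$ whenever $\eps$ is small and $q\ge\ell^2$. Suppose that this fails along a sequence of channels with $\eps\to0$.

Let $p^{(s)}$ be the posterior after $q(s)$ traces. The parameters $s,\lambda,h,j$ below stay fixed along the sequence. By Lemma~\ref{lem-overlap} and Property~\ref{prop-rev},
\begin{equation}\label{eq-om}
\omega_{N-q(s)}\le(1+o(1))e^{s-x}\qquad(s\ge0).
\end{equation}
Set $\gamma=\eps e^x/\ell$ and $\tau=1/\log\ell$. The choice of $x$ means that
\begin{equation}\label{eq-gamma}
\tfrac1\alpha e^{-(\alpha-1)x}\eps=e^{-\alpha\eta}\gamma.
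\end{equation}
Lemma~\ref{lem-plateau} gives $\Delta=O(\gamma)=o(\tau^2\eps)$. In particular, $\Pe(m)=(1+o(1))\eps$ for $q\le m\le N$.

\emph{Step 1: Flat posteriors are rare.}
We show that $F_s=\{p_1^{(s)}\le\tau^2\}$ has probability $o(\eps)$. We first treat $F=\{p_1^{(x)}\le\tau\}$, which we may assume to have positive probability.

Let $r=\lfloor(N-q)/2\rfloor$, and let $R,R'$ be independent uniform $r$-subsets of $\{1,\dots,N\}$. Let $\tilde K$ be the MAP estimate from the traces outside $R\cup R'$, and put
\[
f_k(R)=\P(\tilde K\ne k\,|\,R,Z_1,\dots,Z_N).
\]
For fixed $R$, this depends only on the traces outside $R$. Since $\tilde K$ uses at least $q$ traces, $\E[f_k(R)|K=k]\le\Pe(q)\le2\eps$.

Given the traces, let $u_k$ be the fraction of sets $R$ with $f_k(R)\le1/\ell$. For $k\ne k'$, consider the event that $f_k(R)\le1/\ell$ and $f_{k'}(R')\le1/\ell$. On this event, $\tilde K$ differs from $k$ or from $k'$, so
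\[
u_ku_{k'}\le(u_k+u_{k'})/\ell.
\]
Hence at most one key has $u_k>2/\ell$. The event $E=F\cap\{u_K\le2/\ell\}$ is invariant under permutations of the traces, and $\P(E)\ge(1-\tau)\P(F)$.

For each $R$, at most one key has $f_k(R)<\frac12$, so $\P(f_K(R)<\frac12|E)\le2\tau$. On average over $R$, also $\P(f_K(R)\le1/\ell|E)\le2/\ell$. Thus $g=f_K(R)+\eps$ satisfies
\[
\E[\log\tfrac1g|E]\le\log2+2\tau\log\ell+\tfrac2\ell\cdot\ell<5.
\]
Apply Lemma~\ref{lem-han} for each $R$ with $\mu=3\eps$, and average. This gives
\[
\log\tfrac1{\P(E)}\ge(\ell-7)(1+r/N).
\]
Since $\ell r/N\sim x/2\to\infty$, we get $\P(F)=o(\eps)$.

Finally, gains are nonnegative, so $\E[p_1^{(x)};F_s]\le\tau^2\P(F_s)+\Delta$. Markov's inequality yields $\P(F_s)\le\P(F)+\tau\P(F_s)+\Delta/\tau$, whence $\P(F_s)=o(\eps)$.

\emph{Step 2: Almost all errors have a wide margin.}
Fix $\lambda>1$ and let
\[
E_s=\bigl\{p^{(s)}(K)\le\lambda^2e^{s-x}p_1^{(s)}\bigr\}.
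\]
Split $p^{(s)}$ at the threshold $\theta=\lambda e^{s-x}$. Lemma~\ref{lem-gain} and~\eqref{eq-om} give $\E W=O(\Delta)$, so $K$ is in the tail with probability $(1+o(1))\eps$. Moreover,
\[
\P\bigl(W>(\lambda-1)p_1^{(s)}\bigr)\le\P(F_s)+O(\Delta/\tau^2)=o(\eps).
\]
Outside this event, $K$ being in the tail implies $E_s$, by~\eqref{eq-tail}. Conversely, $E_s$ implies that $K$ is not ranked first, which has probability $(1+o(1))\eps$. Therefore
\begin{equation}\label{eq-Es}
\P(E_s)=(1+o(1))\eps.
\end{equation}

\emph{Step 3: An upper bound on the gain.}
Now split $p=p^{(0)}$ at $\theta=2e^{-x}/\kappa$. Let $G$ be the gain from $q$ to $N$ traces, and let $U=\{W>0\}$. On $U$ we have $1-p_1\ge\theta/(1+\theta)$, so
\begin{equation}\label{eq-U}
\P(U)=O(\eps e^x)=o(\eps\ell).
\end{equation}
By Lemma~\ref{lem-gain}, $(1-\kappa)W\le G\one_U$. The last term of~\eqref{eq-split} has expectation
\[
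\tfrac1\alpha\E\bigl[(p(K)/A)^{\alpha-1};\ K\text{ in the tail}\bigr].
\]
On $E_0$, the ratio $p(K)/A$ is at most $\lambda^2e^{-x}$. The event that $K$ is in the tail but $E_0$ fails has probability $o(\eps)$ by Step~2, and there the ratio is $O(e^{-x})$ by Lemma~\ref{lem-norm}. Combining~\eqref{eq-split}, \eqref{eq-balance} and~\eqref{eq-gamma}, and subtracting $\E[G;U]$, we obtain
\begin{equation}\label{eq-up}
\E[G;U^c]\le\bigl(\lambda^{2\alpha-2}e^{-\alpha\eta}+o(1)\bigr)\gamma.
\end{equation}

\emph{Step 4: A lower bound on the same gain.}
Fix $h>0$ and an integer $j\ge1$, and let $s=jh$. Put
\[
\hat K=\hat K_{q(s-h)},\qquad G_j=p_1^{(s)}-p^{(s)}(\hat K)\ge0,
\]
and $V=\{\hat K=K\}$. If $p^{(s)}(\hat K)\le\lambda^2e^{s-x}p_1^{(s)}$, then $p^{(s)}(\hat K)\le(\lambda^2+o(1))e^{s-x}G_j$. Hence every event $C$ determined by the first $q$ traces satisfies
\begin{equation}\label{eq-flux}
\P(E_s\cap V\cap C)\le(\lambda^2+o(1))e^{s-x}\,\E[G_j;C].
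\end{equation}
As $\E G_j\le\Delta=O(\gamma)$, this shows that $\P(V|E_s)=O(1/\ell)$.

Take $g=\one_{V^c}+(\one_U+\eps)/\ell$. By Property~\ref{prop-equal} and~\eqref{eq-U}, it has mean $(1+o(1))\eps$ under each key. Also
\[
\log\tfrac1g\le\one_V\log\ell+\ell\,\one_{V\cap U^c},
\]
and the first term has mean $o(1)$ given $E_s$. Lemma~\ref{lem-han} and~\eqref{eq-Es} give
\[
\ell\,\P(V\cap U^c|E_s)\ge\ell\,\frac{q(s)-q(s-h)}{q(s)}-o(1)=h-o(1),
\]
where we used $q\ge\ell^2$. Then~\eqref{eq-flux} with $C=U^c$ yields
\begin{equation}\label{eq-low}
\E[G_j;U^c]\ge\bigl(\lambda^{-2}he^{-jh}-o(1)\bigr)\gamma.
\end{equation}

The left side equals $\E[p_1^{(jh)}-p_1^{(jh-h)};U^c]$. Its sum over $1\le j\le m$ telescopes, and is at most $\E[G;U^c]$ for any fixed $m$. Comparing~\eqref{eq-up} with~\eqref{eq-low}, and then letting $m\to\infty$, we find
\[
\frac h{e^h-1}\le\lambda^{2\alpha}e^{-\alpha\eta}.
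\]
This is false when $h$ is close to $0$ and $\lambda$ is close to $1$.
\end{proof}

\subsection{An Extremal Channel}

The example is built on a test between a small and a large Poisson mean. Under the small mean, a single rare event causes an error, and it takes many traces to outweigh that event. A related plateau, for two hypotheses with unequal priors, appears in~\cite[Sec.~2.5]{Pensia}. A sawtooth makes this asymmetric test occur between all neighboring keys of a symmetric channel.

\begin{definition}[Sawtooth Channel]
For $\eps<1/e$, let $a<1<b$ be the solutions of $ue^{-u}=\eps$. Put
\[
\rho(j)=a+(b-a)\frac j{M-1}\qquad(0\le j<M),
\]
and extend $\rho$ with period $M$. Let $Q\ge\sum_{j<M}\rho(j)$ be an integer. The text is uniform modulo $M$, and $X=T+K\bmod M$. The output is $Y=X+j\bmod M$ with probability $\rho(j)/Q$ for $0\le j<M$, and an erasure otherwise.
\end{definition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-exact}]
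For a nonnegative vector $v$ and $\beta\in\{\alpha,\infty\}$, let $\phi_\beta(v)=\|v\|_1-\|v\|_\beta$. This function is homogeneous, Lipschitz, and nondecreasing in each coordinate. For two coordinates, $\phi_\alpha\le\phi_\infty=\min$. Moreover,
\begin{align}
\phi_\infty(v_0,\dots,v_{M-1})&\ge\textstyle\sum_{k<M-1}\phi_\infty(v_k,v_{k+1}),\label{eq-path}\\
\phi_\alpha(v_0,\dots,v_{M-1})&\le\textstyle\sum_{k<k'}\phi_\alpha(v_k,v_{k'}).\label{eq-pairs}
\end{align}
For~\eqref{eq-path}, charge each edge of the path to its endpoint farther from a largest coordinate, as in Hunter's bound~\cite{Hunter}. For~\eqref{eq-pairs}, take i.i.d.\ Fr\'echet variables $\xi_k$ of index $\alpha$ and mean one, for which $\E\max_kv_k\xi_k=\|v\|_\alpha$. Apply~\eqref{eq-bonf} to $(v_k\xi_k)_k$ and take expectations.

\emph{Step 1: Reduction to two Poisson laws.}
Fix $\eps$, $M$ and $t>0$, and take $\lceil tQ\rceil$ traces. The numbers of traces with $Y-T=z$, for $z$ modulo $M$, form a sufficient statistic $\nu$. As $Q\to\infty$, its law under the key $k$ converges in total variation to the law $\Lambda_k$ of independent Poisson counts with means $t\rho(z-k)$. Hence $\Pe$ and $1-\Psi$ converge to $\Phi_\infty(t)$ and $\Phi_\alpha(t)$, where
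\[
\Phi_\beta(t)=\frac1M\sum_\nu\phi_\beta\bigl(\Lambda_0(\nu),\dots,\Lambda_{M-1}(\nu)\bigr).
\]

Now compare the keys $0$ and $d\ge1$ as $M\to\infty$. At the sites $0\le z<d$, their means tend to $ta$ and $tb$. At every other site, the means are at least $ta$ and differ by $O(1/M)$. These other sites together contribute a squared Hellinger distance $O(1/M)$. So $\sum_\nu\phi_\beta(\Lambda_0(\nu),\Lambda_d(\nu))$ tends to $\Omega_\beta(dt)$, where
\[
\Omega_\beta(u)=\sum_{n\ge0}\phi_\beta\Bigl(e^{-ua}\frac{(ua)^n}{n!},\,e^{-ub}\frac{(ub)^n}{n!}\Bigr).
\]
For all $d\le M/2$, the means at the first $d$ sites are at most $tb$ and differ by at least $t(b-a)/2$. By the Bhattacharyya bound, the sum over $\nu$ is then at most $e^{-cd}$, with $c>0$ independent of $M$ and $d$. There are at most $M$ pairs of keys at each cyclic distance. Thus~\eqref{eq-path}, \eqref{eq-pairs} and dominated convergence give
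\begin{equation}\label{eq-limits}
\begin{split}
\liminf_{M\to\infty}\Phi_\infty(t)&\ge\Omega_\infty(t),\\
\limsup_{M\to\infty}\Phi_\alpha(t)&\le\textstyle\sum_{d\ge1}\Omega_\alpha(dt).
\end{split}
\end{equation}

\emph{Step 2: The two ends of the plateau.}
The term $n=1$ of $\Omega_\infty(1)$ equals $\eps$, so $\Omega_\infty(1)>\eps$.

Let $\eps\to0$, so that $a\sim\eps$ and $b=\ell+O(\log\ell)$. Fix $\eta>0$ and put
\[
y=e^{-\eta}(b/\alpha)^{1/\alpha},\qquad t=1-(\log y)/b.
\]
In $\Omega_\alpha(t)$, the term $n=0$ is at most $e^{-tb}=\eps y/b$. Since $tae^{-ta}\le\eps$ and $tbe^{-tb}\le\eps y$, the term $n=1$ is at most
\begin{align*}
\eps\,\phi_\alpha(1,y)&=\eps\bigl(1-(1+o(1))y^{1-\alpha}/\alpha\bigr)\\
&=\eps\bigl(1-(e^{\alpha\eta}+o(1))y/b\bigr).
\end{align*}
The terms $n\ge2$ total at most $a^2/2$. Finally, $\min(u,v)\le u^{1/4}v^{3/4}$ gives, for small $\eps$ and all $d\ge2$,
\[
\Omega_\alpha(dt)\le e^{-dt(a/4+3b/4-a^{1/4}b^{3/4})}\le\eps^{2d/3}.
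\]
Altogether, for small $\eps$,
\[
\sum_{d\ge1}\Omega_\alpha(dt)\le\eps-(e^{\alpha\eta}-1+o(1))\frac{\eps y}b+O(\eps^{4/3})<\eps.
\]

\emph{Step 3: Choice of the parameters.}
Fix such an $\eps$. By~\eqref{eq-limits} and $\psi_M\to1-\eps$, every large $M$ satisfies $\Phi_\infty(1)>\eps$ and $1-\Phi_\alpha(t)>\psi_M$. For such an $M$ and all large $Q$,
\[
q_\alpha\le\lceil tQ\rceil,\qquad\qm>Q.
\]
Theorem~\ref{thm-uniform} shows that $q_\alpha\to\infty$ with $Q$. Consequently,
\[
\Gamma_\alpha(\eps)\ge\frac1t\ge1+\frac{\log y}b=1+\frac{\log(\ell/\alpha)-\alpha\eta+o(1)}{\alpha\ell}.
\]
Since $\eta>0$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
In the sawtooth channel, $M$ may be a power of two, but it depends on $\eps$, and the key is added modulo $M$. For bitwise addition $T\oplus K$, both upper bounds still hold, but we do not determine the worst case. There, letting $M\to\infty$ and $\sigma\to0$ in~\eqref{eq-erasure} gives, for $\eps<\kappa/2$, the ratio
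\[
\frac{\log(1/(2\eps))}{\log(\kappa/(2\eps))}=1+\frac{\log(1/\kappa)+o(1)}{\ell}.
\]
For $\alpha=2$ and a $95\%$ success rate, this ratio is about $1.30$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{Cherisey}
\'E.~de Ch\'erisey, S.~Guilley, O.~Rioul, and P.~Piantanida, ``Best information is most successful: Mutual information and success rate in side-channel analysis,'' \emph{IACR Trans. Cryptogr. Hardw. Embed. Syst.}, vol.~2019, no.~2, pp.~49--79, 2019.

\bibitem{Liu}
Y.~Liu, W.~Cheng, S.~Guilley, and O.~Rioul, ``On conditional $\alpha$-information and its application to side-channel analysis,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021, arXiv:2105.07167.

\bibitem{SasonVerdu}
I.~Sason and S.~Verd\'u, ``Arimoto--R\'enyi conditional entropy and Bayesian $M$-ary hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018, arXiv:1701.01974.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, no.~2, 1978.

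\bibitem{Gavinsky}
D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Struct. Algorithms}, vol.~47, no.~1, 2015.

\bibitem{Beguinot}
J.~B\'eguinot, Y.~Liu, O.~Rioul, W.~Cheng, and S.~Guilley, ``Maximal leakage of masked implementations using Mrs.~Gerber's lemma for min-entropy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, arXiv:2305.06276.

\bibitem{KanayaHan}
F.~Kanaya and T.~S. Han, ``The asymptotics of posterior entropy and error probability for Bayesian estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.

\bibitem{Wu}
B.~Wu, A.~B. Wagner, I.~Issa, and G.~E. Suh, ``Strong asymptotic composition theorems for mutual information measures,'' arXiv:2005.06033.

\bibitem{Pensia}
A.~Pensia, V.~Jog, and P.-L. Loh, ``The sample complexity of simple binary hypothesis testing,'' 2024, arXiv:2403.16981.

\bibitem{Hunter}
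D.~Hunter, ``An upper bound for the probability of a union,'' \emph{J. Appl. Probab.}, vol.~13, no.~3, 1976.

\end{thebibliography}
\end{document}
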